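# Every Online RLHF Algorithm Can Be Made One-Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning from human feedback (RLHF) updates a reward model as comparisons arrive. Li et al. (2025) showed that one particular estimator can discard these comparisons, keep a single $d\times d$ matrix, and still match several bounds known for retraining. We show that, for bounded rewards, nearly the same storage suffices for *every* algorithm. Under the linear Bradley–Terry model with a known context process, any learner that consults its whole history can be replaced by a one-pass learner with $\widetilde O(\kappa^3d^2/\varepsilon^2)$ bits, where $\kappa$ is the non-linearity coefficient. For every true parameter and every round, the two learners have the same decision distribution up to a factor $e^\varepsilon$ and a negligible additive term. Expected regret, sub-optimality and error probabilities are therefore preserved together, with their leading constants. The result also covers Plackett–Luce rankings. We prove that both the $d^2$ and a polynomial dependence on $\kappa$ are necessary. The proof combines a multilevel sketch of the likelihood with a nearly dimension-free bound on the fourth powers of Bayesian prediction errors. The general construction is information-theoretic. For Gaussian priors, we also give a summary with polynomial-time updates and no dependence on $\kappa$.

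## 1 Introduction

Online RLHF alternates between collecting comparisons and updating a reward model. Most algorithms with statistical guarantees refit the model on all comparisons seen so far, so their storage grows with the horizon $T$.

Li et al. (2025) removed this growth for linear Bradley–Terry rewards. Their estimator replaces each loss by a quadratic and then forgets the comparison. They analyzed it separately for passive collection, active collection and deployment. In each case, they matched or improved the order of a bound known for maximum likelihood.

Such results concern one estimator and one objective at a time, and they leave open whether forgetting has a price. A price could appear in a leading constant, on particular instances, or in an objective that has not been analyzed. Indeed, the logistic likelihood has no exact continuous summary of bounded dimension (Alvarez, 2026). We therefore ask:

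> *Can an online RLHF algorithm achieve anything with its whole history that it cannot achieve with roughly the storage of one Hessian?*

For bounded rewards, a known context process, and objectives that sum over rounds, we show that the answer is no. Table 1 places this result among earlier ones.

**Table 1.** Storage for Bradley–Terry feedback with $\kappa$ and $\varepsilon$ fixed. The third row is what uniform polynomial approximation gives when combined with the classical sufficiency argument.

| Method | Learners covered | What is preserved | Storage |
|---|---|---|---|
| Keep all data | all | everything | $\widetilde O(Td)$ |
| Li et al. (2025) | one per setting | order of a bound | $\widetilde O(d^2)$ |
| Polynomial statistics (Huggins et al., 2017) | all | risk at every $\theta^*$, within $e^\varepsilon$ | $d^{O(\log T)}$ |
| **Theorem 1** | all | risk at every $\theta^*$, within $e^\varepsilon$ | $\widetilde O(d^2)$ |
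| **Theorem 3** | lower bound | | $\Omega(d^2)$ |

We make three contributions.

- We construct a one-pass summary of $\widetilde O(\kappa^3d^2/\varepsilon^2)$ bits that evaluates the cumulative log-likelihood at the true parameter to *additive* error $\varepsilon$. It exists for every prior and works under arbitrary adaptive data collection.
- We use it to turn any learner into a one-pass learner, with a guarantee at every parameter. We also attain the optimal Bayesian cost against adversarial prompts within a factor $e^\varepsilon$.
- We prove that the dependence on $d$ is optimal up to logarithms and that a power of $\kappa$ is unavoidable. For Gaussian priors, we remove $\kappa$ and make the summary efficient.

**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 builds the summary, and Section 5 derives the main theorems. Section 6 treats computation, and Section 7 concludes. All proofs are in the appendix.

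## 2 Related Work

**One-pass learning from binary feedback.** Second-order online updates for logistic and generalized linear bandits were developed by Jun et al. (2017), Faury et al. (2022) and Zhang and Sugiyama (2023). Li et al. (2025) brought them to RLHF. These works build a confidence set and then analyze a specific rule for choosing actions. Our theorem takes that rule as an arbitrary input.

**Sufficiency.** Bahadur (1954) studied when sequential procedures can be based on a recursively updated sufficient statistic. Derman and Strauch (1966) showed that Markov policies reproduce the one-round marginals of history-dependent ones. We use this argument, and our task is to supply a small statistic for it.

The polynomial statistics of Huggins et al. (2017) reach constant additive error over $T$ rounds at degree $O(\log T)$. Online Bernstein–von Mises theorems approximate the posterior for independent observations under regularity conditions (Lee et al., 2025, 2026). We need arbitrary priors, adaptive designs and control of rare events.

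**Sampling and memory.** Our construction uses several known devices:

- subsampling of Taylor remainders (Bardenet et al., 2017);
- randomized telescoping sums (Rhee and Glynn, 2015);
- online leverage-score sampling (Cohen et al., 2016);
- $\ell_2$-sampling of inner products (Clarkson et al., 2012).

Lemma 2 uses a standard Hellinger argument (Zhang, 2006) and a noisy copy of the parameter, in the spirit of rate–distortion analyses (Dong and Van Roy, 2018). Our quadratic lower bound is an indexing argument like those for streaming regression (Clarkson and Woodruff, 2009). Dagan et al. (2019) prove related bounds for linear prediction.

## 3 Problem Setup

The unknown parameter $\theta^*$ lies in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$, where $B\ge1$. The sets $\mathcal X,\mathcal A,\mathcal Y$ of contexts, decisions and labels are finite. Round $t=1,\dots,T$ has three steps.

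1. The learner sees a context $x_t$ and takes a decision $a_t$. Together with $t$, these determine a known matrix $Z_t\in\mathbb R^{K\times d}$ whose rows have norm at most one.
2. It observes $y_t\sim p_{Z_t\theta^*}$, where $(p_u)$ is a known family of positive distributions on $\mathcal Y$.
3. The next context is drawn from a known kernel $\rho_{t+1}(\cdot\mid x_t,a_t,y_t)$. The law of $x_1$ is also known.

In RLHF, the rows of $Z_t$ are differences of response features. A final output, such as a policy, is the decision of the last round. Write $h^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$ for the squared Hellinger distance, and let
$$\ell_y(u)=\log\frac{p_0(y)}{p_u(y)},\qquad L_t(\theta)=\sum_{s\le t}\ell_{y_s}(Z_s\theta).$$

**Assumption 1.** There are $\Gamma,\kappa\ge1$ such that, on $[-B,B]^K$, every $\ell_y$ has three continuous derivatives of operator norm at most $\Gamma$, and $h^2(p_u,p_v)\ge\|u-v\|^2/\kappa$.

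Differentiating $\sqrt{p_u}$ and $p_u$ along a segment gives
$$h^2(p_u,p_v)\le\Gamma^2\|u-v\|^2/8,\qquad \mathrm{TV}(p_u,p_v)\le\Gamma\|u-v\|. \tag{1}$$

**Remark 1.** The Bradley–Terry model has $K=\Gamma=1$ and $p_u(1)=\sigma(u)$, the logistic function. Let $\kappa_0=1/\dot\sigma(B)$, the worst-case value of the coefficient used by Li et al. (2025). Strong convexity of $\log(1+e^u)$ gives $1-h^2\le e^{-(u-v)^2/(8\kappa_0)}$, so $\kappa=16\kappa_0$ works.

In a Plackett–Luce ranking of $K+1$ responses with rewards $(0,u)$, the relative order of responses $k$ and $0$ is Bradley–Terry with logit $u_k$. Hence $\kappa=16K\kappa_0$ works, with $\Gamma=O(K)$.

**Definition 1 (One-pass learner).** An $M$-bit one-pass learner has a state $S_t\in\{0,1\}^M$, with $S_0$ possibly random. It draws $a_t$ given $(t,S_{t-1},x_t)$ and draws $S_t$ given $(t,S_{t-1},x_t,a_t,y_t)$. It remembers nothing else, including its past randomness. We do not restrict computation within a round.

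Throughout, $\varepsilon,\delta\in(0,1]$, $C_0$ is a sufficiently large absolute constant, and
$$\Lambda=C_0\Big(K\Gamma^2B^2+\log\frac{\kappa|\mathcal Y|dT}{\varepsilon\delta}\Big).$$
The notation $\widetilde O$ hides powers of $\Lambda$. For Bradley–Terry feedback, $B\le\log\kappa$, so these factors are polylogarithmic.

## 4 Our Framework

We first specify what a summary must preserve, and then construct one.

### 4.1 Faithful summaries

A *summary* updates a state $S_t$ at random from $(t,S_{t-1},Z_t,y_t)$. From $(t,S_t)$ it decodes a function $\widetilde L_t$ with values in $(-\infty,\infty]$, where $\widetilde L_0=0$. Its error at the true parameter is
$$\Delta_t=L_t(\theta^*)-\widetilde L_t(\theta^*).$$
A *design* is any randomized rule that chooses $Z_t$ from the observable past. It may read the summary's random choices, but it has no direct access to $\theta^*$.

**Definition 2.** A summary is $(\varepsilon,\delta)$-*faithful* for a prior $\nu$ if, for $\theta^*\sim\nu$, every design and every $t\le T$,
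$$\mathbb E\big[(1+e^{\Delta_t})\,\mathbf 1\{|\Delta_t|>\varepsilon\}\big]\le\delta .$$

The weight $e^{\Delta_t}$ makes large errors rare under the decoded likelihood as well as the true one. We write $\widetilde\mu_t\propto e^{-\widetilde L_t}\nu$ for the decoded posterior.

### 4.2 One-pass likelihood sketching

Like earlier methods, we expand each loss to second order around a prediction $m_t$ of $Z_t\theta^*$. We must also account for the remainder, which has size about $\|e_t\|^3$, where $e_t=Z_t\theta^*-m_t$. The difficulty is that the summary cannot tell which rounds have a large error $e_t$.

We therefore describe $Z_t$ at several resolutions. Let $W_t$ be a confidence width. Resolution $2^{-j}W_t$ costs about $4^j$ numbers and is kept with probability about $AW_t^24^{-j}$. Since $\sum_tW_t^2$ is about $d^2$, the total storage is about $Ad^2$. The resulting variance is about $\sum_t\|e_t\|^4/A$. We show that this sum of fourth powers has no polynomial dependence on $d$ or $T$, so $A$ needs none either.

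**Parameters.** Set
$$E_2=4\kappa d\Lambda^2,\quad E_4=32\kappa^2\Lambda^4,\quad \beta^2=16E_2,\quad J=1+\lceil\log_4d\rceil,$$
$$\lambda=\frac{\varepsilon}{8E_4},\quad \omega=\frac{\varepsilon}{4\Lambda},\quad \iota=\frac{\varepsilon}{8T},\quad A=\frac{\Lambda^2}{\lambda\omega},\quad N_{\max}=3\Lambda^6A\beta^2d.$$

**State.** The state has three parts:

- a quadratic polynomial in $\theta$, initially zero;
- a list of *records*, each describing a function of $\theta$, initially empty;
- a list of *anchors* $(b_i,\gamma_i)\in\mathbb R^d\times\mathbb R$, initially the standard basis vectors with $\gamma_i=0$.

The anchors define
$$V=\sum_ib_ib_i^\top,\qquad r_i(\theta)=b_i^\top\theta-\gamma_i,\qquad \mathcal C=\{\theta\in\Theta:\|r(\theta)\|\le\beta\}.$$
Anchors are never deleted, so $\mathcal C$ only shrinks. On $\mathcal C$, the function $\widetilde L_t$ is the sum of the polynomial, all records, and $t\iota$. Off $\mathcal C$ it is $+\infty$. There is also an absorbing failure state, in which $\widetilde L_t\equiv+\infty$.

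**Sketches.** Given a new matrix $Z$ and a center $m\in Z\mathcal C$, put
$$\tau=\operatorname{tr}(ZV^{-1}Z^\top),\qquad W=\beta\sqrt{\tau+1/T}.$$
For a row $z$ of $Z$, let $\alpha_i=b_i^\top V^{-1}z$. Then $\|\alpha\|^2\le\tau$ and $z^\top\theta=\alpha^\top\gamma+\alpha^\top r(\theta)$.

With $n$ anchors, draw $i$ with probability $\varpi_i=\frac12(\alpha_i^2/\|\alpha\|^2+1/n)$, or uniformly if $\alpha=0$. For $\theta\in\mathcal C$, the quantity
$$\alpha^\top\gamma+(\alpha_i/\varpi_i)\,r_i(\theta)$$
has mean $z^\top\theta$ and variance at most $2W^2$. It can be evaluated later from $\alpha^\top\gamma$, $i$ and $\alpha_i/\varpi_i$.

For $0<j<J$, take the median of $\lceil8\Lambda\rceil$ independent means, each of $8\cdot4^j$ such draws. Form the interval of radius $2^{-j}W$ around this median. Choose its point nearest to the corresponding coordinate of $m$, and truncate that point to $[-B,B]$. Doing this for every row defines the sketch $u_j(\theta)\in\mathbb R^K$. At the two ends, set $u_0(\theta)=m$ and $u_J(\theta)=Z\theta$.

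**Algorithm 1: One-Pass Likelihood Sketch** (one round, with input $(Z,y)$)

1. Compute $\bar p=\int p_{Z\theta}\,\widetilde\mu_{t-1}(d\theta)$. Choose $m\in Z\mathcal C$ minimizing $h(\bar p,p_m)$.
2. Let $P$ be the second-order Taylor polynomial of $\ell_y$ at $m$. Add $P(Z\theta)$ to the stored polynomial.
3. Put $R=\ell_y-P$ and $G(v)=R(v)+\lambda\|v-m\|^4$. Draw the sketches. For $1\le j\le J$, let
$$D_j(\theta)=G(u_j(\theta))-G(u_{j-1}(\theta)),\qquad q_j=\min\{1,AW^24^{-j}\}.$$
4. If $q_j=1$, store the record $D_j$. Otherwise, independently with probability $q_j$, store $D_j/q_j$ truncated to $[-\omega,\omega]$. A record is described by $m,y,W,q_j$ and its two sketches.
5. Put $\chi=\min\{1,16\Lambda\tau\}$ if $\tau\ge1/T$, and $\chi=0$ otherwise. With probability $\chi$, append the $K$ anchors $(z_k,m_k)/\sqrt\chi$, where $z_k$ is row $k$ of $Z$.
6. Enter the failure state if the records hold more than $N_{\max}$ numbers or if $\nu(\mathcal C)=0$.

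All stored numbers are rounded to $O(\Lambda)$ bits.

Moving each sketch toward $m$ makes its noise scale with the actual error $e_t$ rather than with the width alone. The quartic term in $G$ compensates for sampling and truncation, so that $e^{\Delta_t}$ is a supermartingale.

### 4.3 Theoretical guarantee

**Lemma 1.** Under Assumption 1, for every prior $\nu$ on $\Theta$, Algorithm 1 is $(\varepsilon,\delta)$-faithful and uses $O(\kappa^3d^2\Lambda^{16}/\varepsilon^2)$ bits.

**Comparison with a confidence set.** The estimator of Li et al. (2025) locates $\theta^*$ within an ellipsoid. Lemma 1 also retains the relative weights of the parameters in that region. In particular, the expected total variation between $\widetilde\mu_t$ and the full-data posterior is at most $\mathbb E|e^{\Delta_t}-1|\le2\varepsilon+\delta$.

## 5 Applications to Online RLHF

### 5.1 Simulating an arbitrary learner

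Let $\mathbb P_\theta^\pi$ be the law of the interaction when learner $\pi$ faces the parameter $\theta$. Our main theorem involves no prior.

**Theorem 1.** Under Assumption 1, for every learner $\pi$ there is a one-pass learner $\bar\pi$ with $\widetilde O(\kappa^3d^2/\varepsilon^2)$ bits such that, for all $\theta\in\Theta$, $t\le T$ and $F\subseteq\mathcal X\times\mathcal A$,
$$\mathbb P_\theta^{\bar\pi}\big((x_t,a_t)\in F\big)\le e^\varepsilon\,\mathbb P_\theta^{\pi}\big((x_t,a_t)\in F\big)+\delta . \tag{2}$$
The same inequality holds with $\pi$ and $\bar\pi$ exchanged.

**Remark 2.** Joint laws across rounds cannot be preserved in general, since $\pi$ might repeat a long random decision from round one. Some knowledge of the context process is needed for a similar reason: $\pi$ might output $x_1$ in the last round.

### 5.2 Passive collection, active collection and deployment

Integrating (2) over the level sets of a cost gives the following.

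**Corollary 1.** For all costs $c_t(\theta,x,a)\in[0,1]$ and every $\theta\in\Theta$, the same learner $\bar\pi$ satisfies
$$\mathbb E_\theta^{\bar\pi}\sum_tc_t(\theta,x_t,a_t)\le e^\varepsilon\,\mathbb E_\theta^{\pi}\sum_tc_t(\theta,x_t,a_t)+T\delta .$$

The three settings of Li et al. (2025) fit our protocol as follows.

- **Passive collection.** The context is a prompt with two responses, drawn from a known source. The cost is the sub-optimality of the final policy.
- **Active collection.** There is no context, and the decision is the query. No further assumption is needed.
- **Deployment.** The context is a prompt from a known process, the decision is a pair of responses, and the cost is instantaneous regret.

**Remark 3.** Take $\varepsilon=1/\log T$, and let $\delta$ be a sufficiently small inverse polynomial. With storage polylogarithmic in $T$, one-pass learners then attain the unrestricted minimax risk up to a factor $1+o(1)$ and a negligible additive term. Instance-dependent bounds on expected cost transfer in the same way. So do expected stopping times, by making "stopped" an absorbing context.

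### 5.3 Adversarial prompts

Now let an adversary choose each context from the past interaction, without seeing $\theta^*$. Fix a prior $\nu$ and costs in $[0,1]$. Let $\mathsf V$ be the least expected total cost that an unrestricted learner can guarantee against all such adversaries.

**Theorem 2.** Some one-pass learner with $\widetilde O(\kappa^3d^2/\varepsilon^2)$ bits has expected total cost at most $e^\varepsilon\mathsf V+\delta$ against every such adversary, even one that reads its state.

### 5.4 Lower bounds

**Theorem 3.** Consider Bradley–Terry feedback, with $\varepsilon=1$ and $\delta=1/10$. In each case below, there are a problem and a learner $\pi$ such that every one-pass learner satisfying (2) needs the stated storage.

1. For $B=1$, large $d$ and $T=\mathrm{poly}(d)$, it needs $\Omega(d^2)$ bits.
2. For large $B$, $d\ge10B$ and $T=\lfloor e^{B/16}\rfloor+1$, it needs $\Omega(T)=\kappa^{\Omega(1)}$ bits.

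Part 2 shows that Theorem 1 is not a consequence of having only $d$ parameters. When rewards are large, the necessary storage can be exponential in $d$.

## 6 Efficient Implementation

Algorithm 1 integrates over a posterior that need not be log-concave. For Bradley–Terry feedback and $\nu=\mathcal N(0,B^2I/d)$, a convex version of Taylor-remainder subsampling avoids both this problem and the factor $\kappa^3$. In this section we count real numbers and arithmetic operations.

Here $\ell_y(u)=\psi(u)-yu$, where $\psi(u)=\log\frac{1+e^u}2$. Set
$$\Lambda_0=C_0\log\frac{2dT}{\varepsilon\delta},\qquad A_0=\frac{16B^2\Lambda_0^7}{\varepsilon^2},\qquad H_0=\frac d{B^2}I .$$
On input $(z_t,y_t)$ with $z_t\neq0$, do the following.

1. Put $v_t=\|z_t\|_{H_{t-1}^{-1}}$ and $w_t=\Lambda_0v_t$. Estimate the mean of $z_t^\top\theta$ under $\widetilde\mu_{t-1}$ to within $3v_t$, as in Appendix F. Call the estimate $m_t$.
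2. Put $k_t=e^{-w_t}\psi''(m_t)$ and $H_t=H_{t-1}+k_tz_tz_t^\top$. Add $P_t(z_t^\top\theta)-y_tz_t^\top\theta$ to the decoded loss, where
$$P_t(u)=\psi(m_t)+\psi'(m_t)(u-m_t)+\tfrac12k_t(u-m_t)^2 .$$
3. Let $R_t$ equal $\psi-P_t$ on $[m_t-w_t,m_t+w_t]$, and extend it by its tangents. With probability $q_t=\min\{1,A_0k_tw_t^2\}$, keep the comparison and add $R_t(z_t^\top\theta)/q_t$.

The summary enters the failure state if it keeps more than $3A_0d\Lambda_0^3$ comparisons.

**Theorem 4.** If $1\le B\le\sqrt d/\Lambda_0$, this summary is $(\varepsilon,\delta)$-faithful for $\nu$. It stores a quadratic polynomial and $O(dB^2\Lambda_0^{10}/\varepsilon^2)$ comparisons. Its decoded posterior is log-concave, and each update takes $\mathrm{poly}(d,\Lambda_0,1/\varepsilon)$ operations.

**Remark 4.** Run this summary with parameters $(\varepsilon/2,\delta^2/(4T))$. Step 1 of Appendix C and Markov's inequality then give (2) for all $\theta$ outside a set of prior measure $\delta$.

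## 7 Conclusion

For linear rewards of bounded scale, nearly quadratic storage preserves the round-by-round behavior of every learner at every parameter. No smaller power of $d$ suffices.

Theorems 1 and 2 concern storage only. Their decision rules may be expensive to construct and evaluate, and Theorem 4 makes only the summary efficient. An efficient conversion of efficient learners remains open. So do the optimal powers of $\kappa$ and $1/\varepsilon$, and a version of Theorem 2 for RLHF regret when the adversary knows $\theta^*$.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Alvarez (2026). Prediction is not a sufficient memory state. arXiv:2610.13881.
- Bahadur (1954). Sufficiency and statistical decision functions. Ann. Math. Statist.
- Bardenet, Doucet, Holmes (2017). On Markov chain Monte Carlo methods for tall data. JMLR.
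- Clarkson, Hazan, Woodruff (2012). Sublinear optimization for machine learning. JACM.
- Clarkson, Woodruff (2009). Numerical linear algebra in the streaming model. STOC.
- Cohen, Musco, Pachocki (2016). Online row sampling. APPROX/RANDOM.
- Dagan, Kur, Shamir (2019). Space lower bounds for linear prediction in the streaming model. COLT.
- Derman, Strauch (1966). A note on memoryless rules for controlling sequential control processes. Ann. Math. Statist.
- Dong, Van Roy (2018). An information-theoretic analysis for Thompson sampling with many actions. NeurIPS.
- Durmus, Moulines (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. Bernoulli.
- Faury, Abeille, Jun, Calauzènes (2022). Jointly efficient and optimal algorithms for logistic bandits. AISTATS.
- Huggins, Adams, Broderick (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS.
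- Jun, Bhargava, Nowak, Willett (2017). Scalable generalized linear bandits: online computation and hashing. NeurIPS.
- Ledoux (2001). *The Concentration of Measure Phenomenon.* AMS.
- Lee, Choi, Chae (2025). Online Bernstein–von Mises theorem. arXiv:2504.05661.
- Lee, Choi, Kim, Chae (2026). Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.
- Li, Qian, Zhao, Zhou (2025). Provably efficient online RLHF with one-pass reward modeling. NeurIPS.
- Lovász, Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS.
- Rhee, Glynn (2015). Unbiased estimation with square root convergence for SDE models. Oper. Res.
- T. Zhang (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist.
- Y.-J. Zhang, Sugiyama (2023). Online (multinomial) logistic bandit: improved regret and constant computation cost. NeurIPS.

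## A Useful Lemmas

The next lemma allows the filtration to contain arbitrary side information about $\theta^*$. We need this freedom in Appendix B.

**Lemma 2.** Let $\theta^*\in\Theta$ be random and let $(\mathcal G_t)$ be a filtration. Suppose $Z_t$ is $\mathcal G_t$-measurable and $y_t$ is $\mathcal G_{t+1}$-measurable. Suppose also that, given $(\mathcal G_t,\theta^*)$, the label $y_t$ has law $p_t^*=p_{Z_t\theta^*}$. Let $\bar p_t$ be its law given $\mathcal G_t$, and put $h_t=h(\bar p_t,p_t^*)$. Then, with probability at least $1-e^{-\Lambda/2}$,
$$\sum_{t\le T}h_t^2\le d\Lambda^2,\qquad\sum_{t\le T}h_t^4\le2\Lambda^4 .$$

*Proof.* Fix $\eta\in(0,1/2]$. Let $X=\theta^*+\eta g$, where $g\sim\mathcal N(0,I)$ is independent of everything else. Let $p_t^\eta$ be the law of $y_t$ given $(\mathcal G_t,X)$.

**Step 1: knowing $X$ gives an accurate prediction in every round.** We have $p_t^\eta=\mathbb E[p_t^*\mid\mathcal G_t,X]$. Convexity of $h^2$, inequality (1), and the triangle inequality through $Z_tX$ give
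$$h^2(p_t^\eta,p_t^*)\le\tfrac14\Gamma^2\eta^2\Big(\|Z_tg\|^2+\mathbb E\big[\|Z_tg\|^2\mid\mathcal G_t,X\big]\Big).$$
Jensen's inequality over the $K$ rows gives $\mathbb E\exp(\|Z_tg\|^2/(4K))\le\sqrt2$. By conditional Jensen, the same bound holds for the conditional expectation. Each term in parentheses therefore exceeds $4K\Lambda$ with probability at most $\sqrt2e^{-\Lambda}$. Since $2K\Gamma^2\le\Lambda$, except with probability $3Te^{-\Lambda}$,
$$h(p_t^\eta,p_t^*)\le\Lambda\eta\quad\text{for all }t. \tag{3}$$

**Step 2: knowing $X$ helps little in total.** Let $f_t$ and $f_t^+$ be the conditional densities of $X$ given $\mathcal G_t$ and given $(\mathcal G_t,y_t)$. Both are positive. Bayes' rule gives
$$f_t(X)/f_t^+(X)=\bar p_t(y_t)/p_t^\eta(y_t).$$
Integrating a test function against $f_{t+1}$ shows that $\mathbb E[f_t^+(X)/f_{t+1}(X)\mid\mathcal G_t,y_t,X]=1$. By Jensen's inequality,
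$$\mathbb E\Big[\sqrt{f_t(X)/f_{t+1}(X)}\;\Big|\;\mathcal G_t,X\Big]\le1-h^2(\bar p_t,p_t^\eta).$$
Put $\Sigma_\eta=\sum_th^2(\bar p_t,p_t^\eta)$. Iterating, we obtain $\mathbb E\big[e^{\Sigma_\eta}\sqrt{f_1(X)/f_{T+1}(X)}\big]\le1$.

Let $\varphi$ be the density of $\mathcal N(\theta^*,\eta^2I)$, and let $f$ be any fixed density. Both $f_{T+1}(X)/\varphi(X)$ and $f(X)/f_1(X)$ have mean one. Three applications of Markov's inequality show that, except with probability $3e^{-\Lambda}$,
$$\Sigma_\eta\le2\Lambda+\tfrac12\log\big(\varphi(X)/f(X)\big). \tag{4}$$

**Step 3: squares.** Take $f=\mathcal N(0,I)$ and $\eta=1/(2T)$. The logarithm in (4) equals
$$d\log(2T)+\tfrac12\big(\|\theta^*+\eta g\|^2-\|g\|^2\big)\le d\log(2T)+B^2.$$
Together with (3), this gives $\sum_th_t^2\le2\Sigma_\eta+2T\Lambda^2\eta^2\le d\Lambda^2$.

**Step 4: fourth powers.** Take $f=\mathcal N(0,\eta^2I)$. The logarithm in (4) is now $\|\theta^*\|^2/(2\eta^2)+g^\top\theta^*/\eta$. Except with probability $e^{-\Lambda}$, this is at most $B^2/\eta^2+\Lambda$. Hence $\Sigma_\eta\le\Lambda/\eta^2$.

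Consider the rounds with $2\Lambda\eta<h_t\le4\Lambda\eta$. By (3), they satisfy $h_t\le2h(\bar p_t,p_t^\eta)$. Their fourth powers therefore sum to at most
$$16\Lambda^2\eta^2\cdot4\Sigma_\eta\le64\Lambda^3.$$
Apply this with $\eta=2^{-j}$ for $1\le j\le\lceil\log_2(2T)\rceil$. There are at most $\Lambda/64$ such scales, and they cover all rounds with $h_t>\Lambda/T$. The remaining rounds contribute at most $\Lambda^4$.

The total failure probability is at most $\Lambda(3T+4)e^{-\Lambda}\le e^{-\Lambda/2}$. ∎

## B Proof of Lemma 1

**Step 1: precision and size.** Every stored number has magnitude $e^{O(\Lambda)}$, because $|\alpha_i|/\varpi_i\le2n$, $q_j\ge1/(16dT)$, and every nonzero $\chi$ is at least $1/T$.

The records are compositions of means, medians, truncations and $G$. They and the Taylor polynomials are thus $e^{O(\Lambda)}$-Lipschitz in their stored real parameters, uniformly on $\Theta$. So $O(\Lambda)$ bits per number keep their total rounding error in a round below $\iota/2$.

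Anchors are rounded once, and $V$ and $r$ are defined from the rounded values. With $O(\Lambda)$ bits, this changes $\|r(\theta)\|$ by at most $1$ in total.

Before rounding, appending anchors multiplies $\det V$ by
$$\det(I+ZV^{-1}Z^\top/\chi)\ge1+\tau/\chi\ge1+1/(16\Lambda).$$
After rounding, the factor is at least $1+1/(32\Lambda)$. Since $I\preceq V\preceq(1+2KT^2)I$, anchors are appended in at most $d\Lambda^2$ rounds. The state therefore holds $O(N_{\max})=O(\kappa^3d^2\Lambda^{15}/\varepsilon^2)$ numbers, which proves the size bound.

We next show that overflow is unlikely. The count of anchor rounds and Lemma 3 give $\sum_t\chi_t\le3d\Lambda^2$. Since $\tau_t\le K\chi_t+1/T$, it follows that $\sum_tW_t^2\le\beta^2d\Lambda^3$.

A level-$j$ record holds at most $\Lambda^24^j$ numbers. This includes $j=J$, because $d\le4^J\le16d$. Round $t$ thus adds at most $32d\Lambda^2$ numbers, with conditional mean at most $\Lambda^3AW_t^2$. By Lemma 3 again, the total stays below $N_{\max}$. Overflow therefore has probability at most $2e^{-\Lambda}$.

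**Step 2: one round.** Call round $t$ *live* if $\Delta_{t-1}>-\infty$. In a live round, $\theta^*\in\mathcal C$. Condition on $\theta^*$, the past, $Z$ and $y$. Evaluate all functions at $\theta^*$, and put $u=Z\theta^*$ and $e=u-m$. Since $m\in Z\mathcal C$ and $\mathcal C$ has diameter at most $2\beta$ in the norm of $V$,
$$\|e\|^2\le4\beta^2\tau\le4W^2. \tag{5}$$

Call the round *accurate* if every level-$j$ median is within $2^{-j}W$ of its target. By Chebyshev's and Hoeffding's inequalities, accuracy fails with probability at most $KJe^{-\Lambda}$.

In an accurate round, each coordinate of $u_j$ lies between those of $m$ and $u$, within $2^{1-j}W$ of the latter. By (5), this includes $j=0$. Taylor's theorem and $\lambda\le1/(16B\sqrt K)$ give $\|\nabla G(v)\|\le\Gamma\|v-m\|^2$ on $[-B,B]^K$. Consequently,
$$|D_j|\le4\sqrt K\,\Gamma\|e\|^2\,2^{-j}W,\qquad\text{and}\qquad D_j^2/q_j\le\Lambda\|e\|^4/A\ \text{ if }q_j<1 .$$

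Let $\widehat G$ be the sum of the new records before rounding, and put $N=G(u)-\widehat G$. The $D_j$ telescope to $G(u)$. Hence
$$N=\sum_{j:\,q_j<1}(D_j-\xi_jd_j),$$
where the $\xi_j$ are independent Bernoulli$(q_j)$ variables and $d_j$ is $D_j/q_j$ truncated to $[-\omega,\omega]$. Truncation gives $|D_j-q_jd_j|\le D_j^2/(q_j\omega)$. For $|s|\le1/\omega$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields
$$\log\mathbb Ee^{s(D_j-\xi_jd_j)}\le s(D_j-q_jd_j)+q_js^2d_j^2\le\frac{2|s|D_j^2}{q_j\omega}.$$
Sum over $j$, using $2J\le\Lambda$ and the definition of $A$. Conditionally on accurate sketches,
$$\mathbb Ee^{sN}\le e^{|s|\lambda\|e\|^4}\qquad\text{for }|s|\le1/\omega. \tag{6}$$

The increment $Y_t=\Delta_t-\Delta_{t-1}$ is either $-\infty$ or satisfies
$$N-\lambda\|e\|^4-\tfrac32\iota\;\le\;Y_t\;\le\;N-\lambda\|e\|^4-\tfrac12\iota. \tag{7}$$

We also need a bound that does not assume accuracy. The levels with $q_j=1$ form an initial segment, so their records sum to $G(u_{j_0})\ge R(u_{j_0})$ for some $j_0\ge0$. Since $|R|\le4K\Gamma B^2$, we always have $Y_t\le8K\Gamma B^2+J\omega\le\Lambda/8$. Combining this with (6) and (7) gives
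$$\mathbb E[e^{Y_t};\text{ inaccurate}]\le e^{-3\Lambda/4},\qquad \mathbb E[e^{Y_t/\omega};\text{ accurate}]\le1, \tag{8}$$
and
$$\mathbb Ee^{Y_t}\le e^{-\iota/2}+e^{-3\Lambda/4}\le1. \tag{9}$$

**Step 3: the upper tail.** By (9), $e^{\Delta_t}$ is a supermartingale. By (8), histories with an inaccurate round contribute at most $Te^{-3\Lambda/4}$ to its mean. On the other histories, use
$$e^{\Delta_t}\mathbf 1\{\Delta_t>\varepsilon\}\le e^{\varepsilon-\varepsilon/\omega}e^{\Delta_t/\omega}$$
and the second part of (8). This gives
$$\mathbb E[e^{\Delta_t};\,\Delta_t>\varepsilon]\le Te^{-3\Lambda/4}+e^{1-4\Lambda}. \tag{10}$$

**Step 4: an experiment in which the summary is exact.** The predictions depend on the summary, and the summary's accuracy depends on the predictions. We break this circle with a second probability law $\mathbb Q$.

Under $\mathbb Q$, the parameter, the design and the labels are generated by the same rules as under the true law $\mathbb P$. After $y_t$ is drawn, the summary's random choices are drawn from their usual law weighted by $e^{Y_t}$. By (9), this weighted law has mass at most one. With the remaining probability the process visibly stops, and we set all later $Z_s=0$.

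On survival through round $t$, we have $d\mathbb Q/d\mathbb P=e^{\Delta_t}$. The $\mathbb Q$-posterior given the observable past is therefore proportional to $e^{-L_t}e^{L_t-\widetilde L_t}\nu$, so it equals $\widetilde\mu_t$. Thus $\bar p$ in Algorithm 1 is the exact predictive law under $\mathbb Q$.

In a live round, the choice of $m_t$ gives $h(p_{m_t},p_t^*)\le2h_t$, and hence $\|e_t\|^2\le4\kappa h_t^2$. Let $\mathcal B_t$ be the event that, summing over live rounds $s\le t$,
$$\sum_s\|e_s\|^2>E_2\qquad\text{or}\qquad\sum_s\|e_s\|^4>E_4.$$
This event is determined before $y_t$ is drawn. Lemma 2, applied under $\mathbb Q$, gives
$$\sum_{t\le T}\mathbb E\big[e^{\Delta_{t-1}};\,\mathcal B_t\setminus\mathcal B_{t-1}\big]\le e^{-\Lambda/2}. \tag{11}$$

**Step 5: the lower tail.** We return to $\mathbb P$. Let $\mathcal E$ be the event that the following hold at all times, with sums taken over live rounds.

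- (a) No overflow occurs, and every live round is accurate.
- (b) $\sum_s(N_s+\lambda\|e_s\|^4)\ge-\varepsilon/4$, where inaccurate rounds are omitted.
- (c) Before rounding, the anchors appended in live rounds add at most $2\sum_s\|e_s\|^2+\beta^2/4$ to $\|r(\theta^*)\|^2$.

Statement (b) fails with probability at most $e^{-\Lambda}$, by (6) with $s=-1/\omega$ and Ville's inequality.

For (c), a round adds $\|e\|^2/\chi$ with probability $\chi$. By (5) and $\|e\|^2\le4KB^2$, this amount is at most $\beta^2/(4\Lambda)$. So (c) fails with probability at most $e^{-\Lambda}$ by Lemma 3. Altogether, $\mathbb P(\mathcal E^c)\le(TKJ+4)e^{-\Lambda}$.

On $\mathcal E\setminus\mathcal B_t$, induction over rounds gives
$$\|r(\theta^*)\|\le\sqrt{B^2+2E_2+\beta^2/4}+1\le\beta$$
through round $t$. The event that $\theta^*\in\mathcal C$ but $\nu(\mathcal C)=0$ is null, since the true posterior is absolutely continuous with respect to $\nu$. Thus no increment is $-\infty$, and (7) gives
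$$\Delta_t\ge-\varepsilon/4-2\lambda E_4-\tfrac32T\iota\ge-\varepsilon\qquad\text{on }\mathcal E\setminus\mathcal B_t .$$
Applying this at time $t-1$ in (11) gives $\mathbb P(\mathcal E\cap\mathcal B_T)\le e^{1-\Lambda/2}$. Therefore
$$\mathbb P(\Delta_t<-\varepsilon)\le(TKJ+4)e^{-\Lambda}+e^{1-\Lambda/2}. \tag{12}$$

The expectation in Definition 2 is at most twice the sum of (10) and (12). This is at most $\delta$. ∎

## C Proof of Theorem 1

**Step 1: one prior.** Fix a prior $\nu$ and an $(\varepsilon/2,\delta')$-faithful summary. Run the summary alongside $\pi$. Define a one-pass learner that maintains the same summary and acts by
$$\pi_t^\nu(a\mid s,x)=\mathbb P_0^\pi(a_t=a\mid S_{t-1}=s,\ x_t=x).$$
The probability on the right is computed at $\theta=0$.

Given $(S_{t-1},x_t,a_t)$, the law of $(S_t,x_{t+1})$ does not depend on the learner or on the earlier history. By induction, $(S_{t-1},x_t,a_t)$ has the same law under $\mathbb P_0^\pi$ and $\mathbb P_0^{\pi^\nu}$.

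For either learner, $d\mathbb P_\theta/d\mathbb P_0=e^{-L_{t-1}(\theta)}$ on the history up to $a_t$. Write $F$ also for the event $\{(x_t,a_t)\in F\}$. Then
$$\mathbb E_\theta\big[e^{\Delta_{t-1}};F\big]=\mathbb E_0\big[e^{-\widetilde L_{t-1}(\theta)};F\big]. \tag{13}$$
The right side depends only on the law of $(S_{t-1},x_t,a_t)$. It is therefore the same for both learners, and we call it $Q$.

Put $b_t^\pi(\theta)=\mathbb E_\theta^\pi[1+e^{\Delta_{t-1}};\,|\Delta_{t-1}|>\varepsilon/2]$. Splitting on the size of $\Delta_{t-1}$ gives
$$\mathbb P_\theta^{\pi^\nu}(F)\le e^{\varepsilon/2}Q+b_t^{\pi^\nu}(\theta),\qquad Q\le e^{\varepsilon/2}\,\mathbb P_\theta^\pi(F)+b_t^\pi(\theta).$$
The same holds with the learners exchanged. So $\pi^\nu$ satisfies both directions of (2) at $\theta$, with $\delta$ replaced by
$$g_\nu(\theta)=\min\Big\{1,\ 2\sum_t\big(b_t^\pi(\theta)+b_t^{\pi^\nu}(\theta)\big)\Big\}.$$
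Each learner, together with the context process, is a design. Faithfulness therefore gives $\int g_\nu\,d\nu\le4T\delta'$.

**Step 2: removing the prior.** Set $\delta'=\delta/(16T)$. Let $\Theta_0\subset\Theta$ be a net of radius $\delta/(8T\Gamma\sqrt K)$, with $\log|\Theta_0|=O(d\Lambda)$. Consider the vectors $g_\nu\in\mathbb R^{\Theta_0}$ as $\nu$ ranges over priors on $\Theta_0$.

Their convex hull contains a vector with every coordinate below $\delta/2$. Otherwise, a separating hyperplane would give a probability vector $\nu$ with $\int g\,d\nu\ge\delta/2$ on the whole hull. This would contradict $\int g_\nu\,d\nu\le\delta/4$.

By Carathéodory's theorem, that vector is a mixture of at most $|\Theta_0|+1$ of the $g_\nu$. Let $\bar\pi$ draw a component at the start, store its index in $O(d\Lambda)$ bits, and run the corresponding $\pi^\nu$. Averaging the inequalities from Step 1 proves both directions of (2) on $\Theta_0$, with additive term $\delta/2$.

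Finally, by (1) and round-by-round coupling, moving $\theta$ to its nearest net point changes the law of any interaction by at most $\delta/8$ in total variation. The additive term on $\Theta$ is thus at most $\delta/2+(1+e)\delta/8\le\delta$. ∎

## D Proof of Theorem 2

Use an $(\varepsilon/2,\delta/(3T))$-faithful summary. Consider an auxiliary game in which labels are drawn from $p_0$ and both players see the summary. In each round, the adversary chooses $x$, the learner chooses $a$, and the learner pays
$$\int e^{-\widetilde L_{t-1}(\theta)}c_t(\theta,x,a)\,\nu(d\theta).$$
This is a finite game of perfect information whose costs and transitions depend only on $(t,S_{t-1},x,a)$. Backward induction gives the learner an optimal strategy $\bar\pi$ that depends only on $(t,S_{t-1},x_t)$.

For any pair of strategies, let $C$ and $\widetilde C$ be the expected costs in the real and auxiliary games. The change of measure in (13) gives $\widetilde C=\mathbb E\sum_te^{\Delta_{t-1}}c_t$. By faithfulness,
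$$C\le e^{\varepsilon/2}\widetilde C+\delta/3,\qquad\widetilde C\le e^{\varepsilon/2}C+\delta/3 .$$

An adversary gains nothing from seeing the summary when the learner ignores it, since the adversary could run the summary itself. The second inequality therefore bounds the auxiliary value by $e^{\varepsilon/2}\mathsf V+\delta/3$. The first then bounds the real cost of $\bar\pi$ by $e^\varepsilon\mathsf V+\delta$. ∎

## E Proof of Theorem 3

In both parts, $\pi$ fails at a final task with probability $o(1)$. By (2), an $M$-bit learner that simulates it fails with probability at most $1/10+o(1)$.

**Part 1.** Let $n=\lfloor d/2\rfloor$. Draw $v\in\{1,\dots,n^2\}^n$ and $I\in[n]$ uniformly and independently. Put $\theta^*=(v,\mathbf e_I)/(2n^{5/2})$, padded with a zero if $d$ is odd.

In the first phase, the context is a uniform matrix $U\in\{0,1\}^{n\times n}$, drawn once and then repeated. Each vector $(\mathbf e_i,U_{i\cdot})/\sqrt d$ is queried $\mathrm{poly}(d)$ times. The law of these labels depends only on $b=v+U\mathbf e_I$, and they identify $b$ with probability $1-o(1)$.

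In the second phase, the context is blank. Each vector $(0,\mathbf e_j)$ is queried $\mathrm{poly}(d)$ times. The law of these labels depends only on $I$, and they identify it with probability $1-o(1)$. The task is to output $v$, which $\pi$ computes as $b-U\mathbf e_I$.

The law of $(U,I,b)$ is within $1/n$ in total variation of the law under which all three are independent and $b$ is uniform on $\{1,\dots,n^2\}^n$. Work under the latter law, and let $S$ be the state after the first phase. Then $I$ is independent of $(U,b,S)$.

From $(S,b,j)$, we can simulate the second phase with $I=j$ and subtract the output from $b$. For large $d$, this recovers column $j$ of $U$ with error probability at most $1/4$, averaged over $j$. Fano's inequality, summed over the columns, gives $H(U\mid S,b)\le n+n^2/4$. Hence $M\ge3n^2/4-n$.

**Part 2.** Let $n=\lfloor e^{B/16}\rfloor$. Random sign vectors and Hoeffding's inequality provide unit vectors $v_1,\dots,v_n\in\mathbb R^{d-1}$ with pairwise inner products at most $1/6$. Put
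$$z_i=\big(\tfrac12,\tfrac{\sqrt3}2v_i\big),\qquad\theta_l=B\big(-\tfrac12,\tfrac{\sqrt3}2v_l\big).$$
Then $z_l^\top\theta_l=B/2$, and $z_i^\top\theta_l\le-B/8$ for $i\ne l$.

The contexts $x_1,\dots,x_n$ are independent fair bits, and round $i$ queries $x_iz_i$. In a last, blank round, the learner outputs a set $O\subseteq[n]$ of size at most $0.6n$. Under $\theta_l$, it succeeds if $l\in O$.

Let $\pi$ output $\{i:x_i=0\text{ or }y_i=1\}$, or the empty set if this set is too large. It fails with probability $o(1)$, because $ne^{-B/8}=o(1)$.

Now feed the one-pass learner an ideal stream, in which $y_i=0$ when $x_i=1$ and $y_i$ is fair otherwise. Let $D=\{i:x_i=0\}$. On the event $l\in D$, this stream is within $o(1)$ in total variation of the stream under $\theta_l$, uniformly in $l$. Thus $\mathbb E|D\setminus O|\le(0.1+o(1))n$, and
$$\mathbb E|D\,\triangle\,O|=\mathbb E|O|-\mathbb E|D|+2\,\mathbb E|D\setminus O|\le(0.3+o(1))n .$$
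For large $B$, the state therefore predicts $n$ independent fair bits with average error at most $1/3$. Fano's inequality gives $M=\Omega(n)$. ∎

## F Proof of Theorem 4

We first analyze the summary without its size cap. Put $\bar w=\Lambda_0B/\sqrt d\le1$, so that $w_t\le\bar w$, and put $\zeta=e^{-\Lambda_0}$.

**Step 1: convexity and size.** Since $|\psi'''|\le\psi''$, on the window $[m_t-w_t,m_t+w_t]$ we have
$$0\le R_t''\le k_t(e^{2w_t}-1)\le8k_tw_t,\qquad0\le R_t\le4k_tw_t^3.$$
So $R_t$ is convex and nonnegative on $\mathbb R$, and $\widetilde\mu_t$ satisfies the hypothesis of Lemma 5 with $H=H_t$.

Lemma 4 gives $\sum_tk_tw_t^2\le d\Lambda_0^3$. By Lemma 3, with $\Lambda_0$ in place of $\Lambda$, the cap is exceeded with probability at most $\zeta$. Failure sets $e^{\Delta_t}=0$, so the cap adds at most $\zeta$ in Definition 2.

**Step 2: computing the center.** The negative log-density of $\widetilde\mu_{t-1}$ is $1$-strongly convex. Its gradient is $\mathrm{poly}(d,T)$-Lipschitz, by the bound on $R_s''$ and $w_s\ge\|z_s\|/\sqrt{d+T}$. In $\mathrm{poly}(d,\log T)$ evaluations, we can therefore approximate its mode and draw a sample with total variation error at most $1/10$ (Lovász and Vempala, 2006).

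Take the median of $z_t^\top\theta$ over $O(B+\Lambda_0)$ independent samples. Compute $z_t^\top\theta$ at the mode to within $v_t$. Let $m_t$ be the projection of the median onto the interval of radius $(\sqrt d+1)v_t$ around this value.

By Lemma 5, that interval contains the mean, so $m_t$ is always within $4B$ of the mean. By Chebyshev's and Hoeffding's inequalities, it is within $3v_t$ except with probability $e^{-4B-2\Lambda_0}$.

Let $u=z_t^\top\theta$ for an independent $\theta\sim\widetilde\mu_{t-1}$. The sub-Gaussian bound of Lemma 5 and Cauchy–Schwarz now give
$$\mathbb E\big[e^{|u-m_t|};\,|u-m_t|>w_t\big]\le\zeta. \tag{14}$$

**Step 3: inside the windows.** Let $O_t$ be the event that $u_t=z_t^\top\theta^*$ lies outside its window. Off $O_t$, the increment of $\Delta$ is $Y_t=(1-\xi_t/q_t)R_t(u_t)$, where $\xi_t$ is the sampling indicator.

Put $\sigma_t^2=16\bar w^2k_tw_t^2/A_0$, so that $\sum_t\sigma_t^2\le\varepsilon^2/\Lambda_0^2$. If $q_t=1$, then $Y_t=0$. If $q_t<1$, then $R_t/q_t\le4\bar w/A_0$ and $R_t^2/q_t\le\sigma_t^2$. Hence $\mathbb Ee^{sY_t}\le e^{s^2\sigma_t^2}$ for $|s|\le\Lambda_0/\varepsilon$.

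Let $O_{\le t}=\bigcup_{i\le t}O_i$. Taking $s=\pm\Lambda_0/\varepsilon$ gives
$$\mathbb E\big[1+e^{\Delta_t};\,|\Delta_t|>\varepsilon,\ O_{\le t}^c\big]=O(\zeta). \tag{15}$$

**Step 4: outside the windows.** Since $R_t\ge0$ and $0\le\psi'\le1$, we always have $Y_t\le|u_t-m_t|$. Put $U_t=\exp(\Delta_t-\sum_{i\le t}\sigma_i^2)$. Weighting the true posterior by $e^{\Delta_{t-1}}$ gives a multiple of $\widetilde\mu_{t-1}$. So (14) implies
$$\mathbb E[U_t;O_t]\le\zeta\,\mathbb EU_{t-1},\qquad\mathbb E[U_{t-1};O_t]\le\zeta\,\mathbb EU_{t-1}.$$
Off $O_t$, the conditional mean of $U_t$ is at most $U_{t-1}$. By induction, $\mathbb EU_t\le(1+\zeta)^t\le2$ and $\mathbb E[U_t;O_{\le t}]\le2T\zeta$. Since $e^{\Delta_t}\le eU_t$, we get $\mathbb E[e^{\Delta_t};O_{\le t}]=O(T\zeta)$.

Finally, suppose the first exit occurs in round $t$. Then either $\Delta_{t-1}<-\varepsilon$ with no earlier exit, or $U_{t-1}\ge e^{-2}$. By (15) and the last display, each case has probability $O(\zeta)$. Thus $\mathbb P(O_{\le T})=O(T\zeta)$.

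The expectation in Definition 2 is therefore $O(T\zeta)\le\delta$. ∎

## G Supporting Lemmas

**Lemma 3.** Let $Y_t\in[0,c]$ be adapted, with conditional means $\mu_t$, and let $\Lambda>0$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\Lambda}$:
$$\sum_{s\le t}Y_s\le2\sum_{s\le t}\mu_s+c\Lambda,\qquad\sum_{s\le t}\mu_s\le2\sum_{s\le t}Y_s+2c\Lambda .$$

*Proof.* By convexity, the conditional mean of $e^{\pm Y_t/c}$ is at most $\exp((e^{\pm1}-1)\mu_t/c)$. Apply Ville's inequality to the two resulting supermartingales. ∎

**Lemma 4** (Abbasi-Yadkori et al., 2011, Lemma 11)**.** If $H_0\succ0$ and $H_t=H_{t-1}+x_tx_t^\top$, then
$$\sum_{t\le T}\min\{1,\|x_t\|^2_{H_{t-1}^{-1}}\}\le2\log\frac{\det H_T}{\det H_0}.$$

**Lemma 5** (Ledoux, 2001; Durmus and Moulines, 2019)**.** Let $\theta\in\mathbb R^d$ have density proportional to $e^{-F}$, where $F-\frac12\|\cdot\|_H^2$ is convex and $H\succ0$. Then, for all $z\in\mathbb R^d$ and $s\in\mathbb R$,
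$$\mathbb Ee^{s\,z^\top(\theta-\mathbb E\theta)}\le e^{s^2\|z\|_{H^{-1}}^2/2},\qquad\mathbb E\|\theta-\arg\min F\|_H^2\le d .$$
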